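# Exact Relaxation of an Optimal Design Problem for the Wave Equation with Slowly Moving Inclusions and a Quadratic Cost Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal layout, in space and time, of two isotropic materials of equal density in the wave equation. The domain is bounded, Lipschitz and of any dimension, the boundary condition is of Dirichlet type, and the initial data are fixed, smooth and compatible. We only admit smooth inclusions that move below an arbitrarily small prescribed speed, so that every design has a unique state. We determine all weak limits of these states and their fluxes: they are restricted only by the balance of momentum and by the propagation speed of the stiffer material. For every positive definite quadratic cost we compute the relaxation. It is given by a semidefinite bound inside the domain of influence of the data, and by an arithmetic mean outside. We also characterize the weak solutions for measurable designs that are strong limits of such states, and we find the threshold time for approximate controllability in $L^2\times H^{-1}$ by means of the design.

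*Mathematics Subject Classification:* 49J45, 35L05, 35B27, 93B05

## 1. Introduction

Suppose that a bounded Lipschitz domain $\omega\subset\mathbb R^d$, $d\ge1$, is filled with two isotropic materials of unit density and stiffnesses $0<\alpha<\beta$, whose layout may change with time. Such media are known as dynamic materials ([12]). Put $\Omega=(0,T)\times\omega$, let $\chi(t,x)$ be the characteristic function of the soft phase, and set $a_\chi=\alpha\chi+\beta(1-\chi)$. The displacement solves
$$u_{tt}-\operatorname{div}(a_\chi\nabla u)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }(0,T)\times\partial\omega,\qquad u(0)=f,\quad u_t(0)=g.\tag{1}$$
Throughout the paper we assume that
$$(f,g)\ne(0,0),\qquad \Delta^kf,\ \Delta^kg\in H_0^1(\omega)\ \text{ for all }k\ge0.\tag{2}$$
Test functions and finite sums of eigenfunctions are examples. We write $Du=(u_t,\nabla u)$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$.

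When the coefficient is rough in time, the Cauchy problem is in general ill posed ([5], [9]). We therefore fix a speed $0<v_0<\sqrt\alpha$, as small as we please. We call $\chi$ *admissible* if $\chi(t,\cdot)$ is the characteristic function of $X(t,E)$, where

- $E\subset\omega$ is compact with smooth boundary;
- the maps $X(t,\cdot)$ form a smooth family of diffeomorphisms of $\omega$, equal to the identity outside a compact set, with $|X_t|\le v_0$.

For these designs (1) has a unique solution $u_\chi\in H^1(\Omega)$ (Lemma 2.1).

Let $Q_0,Q_1$ be symmetric positive definite matrices of order $d+1$, let $\Phi$ be continuous and bounded below on $L^2(\Omega)$, and let $0<\bar\theta\le1$. With
$$I(\chi)=\int_\Omega\big(\chi Q_1+(1-\chi)Q_0\big)Du_\chi\cdot Du_\chi,$$
our problem is
$$(\mathcal P)\qquad\text{Minimize in admissible }\chi:\quad I(\chi)+\Phi(u_\chi)\qquad\text{subject to}\quad\int_\Omega\chi\le\bar\theta|\Omega|.$$

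The equation in (1) is a non-elliptic state law in space-time, with matrices $L_1=\operatorname{diag}(-1,\alpha I)$ and $L_0=\operatorname{diag}(-1,\beta I)$. For general laws of this kind, Fidalgo Prieto and Pedregal [7] derived a lower bound for the relaxed cost from a semidefinite program, and asked when it is exact. For the wave equation with particular costs, laminates that attain the bound were found in [14]; see also [15].

These works treat the state law as a differential inclusion, and a laminate provides approximate solutions of it. In the elliptic case an approximate solution is close to the true state. In the hyperbolic case this step fails. The laminates may involve interfaces with speeds between $\sqrt\alpha$ and $\sqrt\beta$, and even well-posed patterns can amplify energy by a fixed factor in each period ([13]). To our knowledge, limits of true states have been identified only in special situations, such as particular laminates ([12]) or coefficients of uniformly bounded variation in time ([3], [4]), where they obey an effective wave equation. Here we identify all of them, and we relax $(\mathcal P)$ exactly.

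Some notation is needed. A *state* is a pair $(u,J)$ such that
$$u\in H^1(\Omega)\cap L^2(0,T;H^1_0(\omega)),\quad J\in L^2(\Omega;\mathbb R^d),\quad u_{tt}=\operatorname{div}J,\quad u(0)=f,\quad u_t(0)=g,$$
the last equality holding in $H^{-1}(\omega)$. Let $Z=\{x\in\omega:(\nabla f(x),\nabla g(x))\neq0\}$, and let $\delta(x)$ be the infimum of the lengths of the paths in $\omega$ from $Z$ to $x$. The domain of influence is
$$\mathcal C=\{(t,x)\in(0,\infty)\times\omega:\ \delta(x)<\sqrt\beta\,t\}.$$
A state is *causal* if $J=0$ and $u=f+tg$ a.e. in $\Omega\setminus\mathcal C$. Then $\nabla u=0$ there as well.

Write $\lambda=(\lambda^0,\lambda')\in\mathbb R\times\mathbb R^d$, $\theta_1=\theta$ and $\theta_0=1-\theta$. Define $\gamma_-<0<\gamma_+$ by
$$[\gamma_-,\gamma_+]=\{\gamma:\ Q_j-\gamma L_j\ge0\text{ for }j=0,1\}.$$
Set
$$W(\theta,\lambda,J)=\min\Big\{\sum_j\theta_jQ_j\lambda_j\cdot\lambda_j+\max(\gamma_+\sigma,\gamma_-\sigma)\Big\},\qquad \sigma=-\theta_1\theta_0(\lambda_1-\lambda_0)\cdot(L_1\lambda_1-L_0\lambda_0),\tag{3}$$
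where the minimum is over the $\lambda_0,\lambda_1$ with
$$\theta_1\lambda_1+\theta_0\lambda_0=\lambda,\qquad \theta_1\alpha\lambda_1'+\theta_0\beta\lambda_0'=J,$$
and $\min\emptyset=+\infty$. This is the value of the program in [7]. One scalar minimization remains because $L_1-L_0$ is singular here. Finally, put
$$\bar I(\theta,u,J)=\int_{\Omega\cap\mathcal C}W(\theta,Du,J)+\int_{\Omega\setminus\mathcal C}(\theta_1Q_1+\theta_0Q_0)Du\cdot Du,$$
and consider
$$(\mathcal S)\quad\begin{cases}\text{Minimize in }(\theta,u,J):&\bar I(\theta,u,J)+\Phi(u)\\ \text{subject to}&0\le\theta\le1,\quad\int_\Omega\theta\le\bar\theta|\Omega|,\quad(u,J)\text{ a causal state.}\end{cases}$$

We say that admissible designs $\chi_k$ *generate* $(\theta,u,J)$ if $\chi_k\overset*\rightharpoonup\theta$ in $L^\infty$, $u_{\chi_k}\rightharpoonup u$ in $H^1$, and $a_{\chi_k}\nabla u_{\chi_k}\rightharpoonup J$ in $L^2$.

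**Theorem 1.1.** *Assume (2), and let $Q_0,Q_1$ be positive definite.*

- *If $\chi_k$ generate $(\theta,u,J)$, then $(u,J)$ is a causal state and $\liminf I(\chi_k)\ge\bar I(\theta,u,J)$.*
- *If $(u,J)$ is a causal state, $0\le\theta\le1$ and $\bar I(\theta,u,J)<\infty$, then $(\theta,u,J)$ is generated by admissible designs with $I(\chi_k)\to\bar I(\theta,u,J)$.*
- *Problem $(\mathcal S)$ has solutions, and its minimum equals the infimum of $(\mathcal P)$.*

Since $\bar I$ is finite when $\theta\equiv1/2$, every causal state is a limit of true states. Thus no constitutive relation between $\nabla u$ and $J$ survives inside $\mathcal C$, however small the contrast and the speed $v_0$ may be.

There is also a statement in the strong topology, which does not refer to a cost.

**Theorem 1.2.** *Assume (2). Let $\chi$ be any measurable characteristic function, $(u,J)$ a causal state, and $0<s\le1/2$. There is an admissible $\tilde\chi$ with*
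$$\int_\Omega|\tilde\chi-\chi|\le2s|\Omega|,\qquad\|Du_{\tilde\chi}-Du\|^2\le C\Big(s\big(1+\|\nabla u\|^2\big)+\frac1s\|J-a_\chi\nabla u\|^2\Big),$$
*where $C=C(\alpha,\beta)$. In particular, an $H^1$ solution $u$ of (1) for a measurable design is a strong $H^1$ limit of states of admissible designs if and only if $(u,a_\chi\nabla u)$ is causal.*

**Corollary 1.3.** *Assume (2), and put $T^*=\sup_\omega\delta/\sqrt\beta$. The final states $(u_\chi(T),\partial_tu_\chi(T))$ of the admissible designs are dense in $L^2(\omega)\times H^{-1}(\omega)$ if $T>T^*$, and are not dense if $T<T^*$. If $Z$ is dense in $\omega$, the functions $u_\chi$ are dense in $L^2(\Omega)$ for every $T$.*

No uniform stability estimate is available, so the error of an approximate solution has to be removed exactly. An error in the flux can be read as a small change of the coefficient wherever $\nabla u$ is large. We create large gradients on a fine network of characteristic layers, which cuts space-time into bounded cells, and we push the whole error into these layers. The layers themselves must be produced from the given data, and this is where causality enters.

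Several ingredients are classical. The layers are geometric optics solutions ([11]), launched under a condition on rays like that of [2]. Defining a coefficient from a prescribed solution goes back at least to [16]. The use of an auxiliary oscillating solution is in the spirit of the return method ([6]) and of convex integration ([8]). The lower bound is the argument of [7], and the second-order laminates are of the type used in [7], [14].

Section 2 collects facts about the state equation. Sections 3 and 4 construct the layers, and Section 5, the core of the paper, removes the error. Section 6 returns to two materials. The results above are proved in Section 7, and Section 8 contains some comments.

## 2. The state equation. Reformulation in terms of a residual

Let $X$ be as in the definition of admissible designs. Consider a coefficient with $a(t,X(t,z))=c(t,z)$, where $\alpha\le c\le\beta$ and $c$ is smooth in $t$ with values in $L^\infty(\omega)$. For an admissible design, $c$ does not depend on $t$. Put
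$$m=\det\nabla X,\qquad\xi=(\nabla X)^{-1}X_t,\qquad H=c\,m\,(\nabla X)^{-1}(\nabla X)^{-\top}.$$
In terms of $v(t,z)=u(t,X(t,z))$, the wave equation reads
$$\mathcal Mv:=\partial_t\big[m(v_t-\xi\cdot\nabla v)\big]-\operatorname{div}\big[m(v_t-\xi\cdot\nabla v)\xi+H\nabla v\big]=0.$$

**Lemma 2.1.** *For data in $H_0^1\times L^2$ and a right-hand side in $C^1([0,T];H^{-1})$, the Dirichlet problem for $\mathcal M$ has a unique solution in $H^1(\Omega)$, and*
$$\sup_t\|Dv(t)\|_{L^2(\omega)}\le C\big(\|Dv(0)\|_{L^2(\omega)}+\|\mathcal Mv\|_{C^1([0,T];H^{-1})}\big).\tag{4}$$
*The constant depends on $X$ and $c$ only through $L^\infty$ bounds for $(\nabla X)^{\pm1}$, $\nabla X_t$, $X_{tt}$ and $c_t$. For an admissible design, $(u_\chi,a_\chi\nabla u_\chi)$ is causal.*

*Proof.* The matrix $H-m\,\xi\otimes\xi$ is uniformly positive because $v_0^2<\alpha$. If we test with $v_t$, the two mixed terms that contain $\nabla v_t$ cancel. Hence the derivative of
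$$\int_\omega mv_t^2+(H-m\,\xi\otimes\xi)\nabla v\cdot\nabla v$$
involves only time derivatives of the coefficients, and the source term, which we integrate by parts in time. Galerkin's method gives existence and (4).

For uniqueness we test, as in [10], with $\varphi(t)=-\int_t^sv$ for $t<s$. The mixed terms add up to $-m\xi\cdot\partial_t(v\nabla\varphi)$. After an integration by parts in time, the usual Gronwall argument applies.

For causality, suppose first that $a$ is smooth. Then $w=u-f-tg$ has zero data and an $L^2$ source that vanishes where $\delta>0$. Since $|\nabla\delta|\le1$ and $a\le\beta$, the energy of $w$ with weight $e^{k(\delta-\sqrt\beta t)}$ is bounded uniformly in $k$. So $w=0$ where $\delta>\sqrt\beta t$. The general case follows by smoothing $c$, using (4) and uniqueness. ∎

We call a coefficient $A$ *regular* if it is a smooth, uniformly positive, symmetric matrix field on $\mathbb R^{1+d}$, bounded with all its derivatives, and equal to a constant scalar for small $t$. We write $u_A$ for its solution with data $(f,g)$.

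By (2), $u_A\in C^\infty([0,\infty);H^1_0)$. This is seen by expanding in eigenfunctions for small $t$, and differentiating the equation in time afterwards. By interior elliptic regularity, $u_A$ is smooth in $[0,\infty)\times\omega$.

The same argument applies to the solution $v$ with zero data and a smooth source $F$ compactly supported in $(0,T']\times\omega$. For some $N=N(d)$ and every compact $K\subset[0,T']\times\omega$, it gives
$$\|Dv\|_{L^\infty(K)}+\sup_{t\le T'}\|Dv(t)\|_{L^2(\omega)}\le C\|F\|_{C^N}.\tag{5}$$

For a regular scalar coefficient $a$, put $\Box v=v_{tt}-\operatorname{div}(a\nabla v)$. Let $\mathcal C(a)$ be the set of points $(t,x(t))$, $t>0$, reached by piecewise $C^1$ curves in $\omega$ with $x(0)\in Z$ and $|\dot x|<\sqrt a$. The last inequality survives the addition of a small affine function to $x(\cdot)$, so $\mathcal C(a)$ is open. If $\Box u=\operatorname{div}r$, we call $r$ a *residual* of $u$.

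**Lemma 2.2.** *Let $\chi$ be measurable and $(u,J)$ a causal state. There are regular scalar coefficients with $\alpha-1/k\le a_k\le\beta$, and fields $r_k\in C_c^\infty(\mathcal C(a_k);\mathbb R^d)$, with the following properties: $a_k\to a_\chi$ in measure on $\Omega$; $r_k\to J-a_\chi\nabla u$ in $L^2(\Omega)$; and the solutions with coefficient $a_k$, residual $r_k$ and data $(f,g)$ tend to $u$ in $H^1(\Omega)$.*

*Proof.* Extend $(u-u_\beta,\,J-\beta\nabla u_\beta)$ by zero to $t<0$. Convolve it in time with a kernel supported in a small interval of positive times, and add $(u_\beta,\beta\nabla u_\beta)$ back. We get a causal state $(u',J')$ close to $(u,J)$. It is smooth in $t$ with values in $H^1_0\times L^2$, and equals $(u_\beta,\beta\nabla u_\beta)$ for small $t$.

Choose a regular $a'$ with values in $[\alpha,\beta]$, close to $a_\chi$ in measure, and equal to $\beta$ for small $t$ and on a thin layer $|\sqrt\beta t-\delta|\le\kappa$. Then $r'=J'-a'\nabla u'$ is close to $J-a_\chi\nabla u$, and it vanishes for small $t$ and outside $\mathcal C$.

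By delaying, cutting off and mollifying, we approximate $r'$ in $C^1([0,T];L^2)$ by some $r\in C_c^\infty(\mathcal C)$. Put $a=(1-\nu)a'$ with $\nu>0$ small. By (4), the solution with coefficient $a$ and residual $r$ is close to $u'$.

It remains to see that $\operatorname{supp}r\subset\mathcal C(a)$. After decreasing $\kappa$, we have $\sqrt\beta t-\delta(x)\ge\kappa$ on $\operatorname{supp}r$. Given $(t,x)$ in this set, travel from $Z$ to $x$ at speed $(1-\nu)\sqrt\beta$ along a path of length less than $\delta(x)+\kappa/4$. For small $\nu$ this curve stays in the set $0\le\sqrt\beta t-\delta\le\kappa/2$. So its speed is less than $\sqrt a$, and it arrives before time $t$. Let it then rest at $x$. ∎

## 3. Pulse trains and their walls

In Sections 3–5 we fix a regular scalar coefficient $a$ with values in $[\alpha,\beta]$. For a test field $\rho$, we denote by $S\rho$ the solution of $\Box v=\operatorname{div}\rho$ with zero data.

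For a time $s$ and a unit vector $n$, the *phase* $\phi=\phi^{s,n}$ is the solution of
$$\phi_t+\sqrt a\,|\nabla\phi|=0,\qquad\phi(s,x)=n\cdot x+\text{const}.$$
By the method of characteristics it is smooth for all $x$ and $|t-s|\le\tau_0$, and $|\nabla\phi-n|\le C|t-s|$. Here $\tau_0$ and $C$ depend only on $a$. The *rays* of $\phi$ are the solutions of $\dot x=\sqrt a\,\nabla\phi/|\nabla\phi|$.

Along a ray of another phase, with direction $n'$,
$$\frac{d\phi}{dt}=\sqrt a\,\big(\nabla\phi\cdot n'-|\nabla\phi|\big)<0\qquad\text{unless the two directions coincide.}\tag{6}$$

For $0<\mu\le1/8$ fix a smooth 1-periodic function $h_\mu$ of mean zero such that
$$h_\mu=1\ \text{ on }\mathbb Z+[-\mu,\mu],\qquad-8\mu\le h_\mu\le1,\qquad\int_0^1h_\mu^2\le8\mu.$$
Let $h_\mu^{[k]}$ be its $k$-th periodic primitive of mean zero. We write $\partial_1=\partial/\partial x_1$.

The first lemma launches a train of pulses of any amplitude with an arbitrarily small residual.

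**Lemma 3.1.** *Let $\phi$ be a phase with $\partial_1\phi\ne0$ for $0<s_-\le t\le s_+$. Let $K$ be a compact subset and $G$ an open subset of $(s_-,s_+)\times\omega$. Suppose that the ray through each $p\in K$ stays in $\omega$ during $[s_-,s_+]$, and meets $G$ before it reaches $p$.*

*Then there are a smooth $b\ge0$, positive on $K$, and a compact $G'\subset G$ with the following property. For every $\mu$ there are smooth fields $\rho_\varepsilon$, supported in $G'$, such that $\|\rho_\varepsilon\|_\infty=O(\varepsilon)$ and*
$$D(S\rho_\varepsilon)=b\,h_\mu(\phi/\varepsilon)\,\frac{D\phi}{\partial_1\phi}+O(\varepsilon)\qquad\text{for }t\le s_+,\tag{7}$$
*in the norms on the left of (5). Moreover $\limsup_{\varepsilon\to0}\|D(S\rho_\varepsilon)\|\le C\sqrt\mu$, with $C$ independent of $\mu$.*

*If each of these rays also meets $G$ after $p$, then $b$ can be taken with compact support in $(s_-,s_+)\times\omega$, and (7) holds on every bounded time interval.*

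*Proof.* By compactness and addition, it suffices to treat $K=\{p\}$. For smooth $c$ and $h$,
$$\Box\big(c\,h(\phi/\varepsilon)\big)=\varepsilon^{-1}h'\,\mathcal Lc+h\,\Box c,\qquad\mathcal Lc=2(\phi_tc_t-a\nabla\phi\cdot\nabla c)+c\,\Box\phi,$$
and $\mathcal L$ is an ordinary differential operator along the rays. Solve $\mathcal Lc_0=0$ and $\mathcal Lc_k=-\Box c_{k-1}$ with supports in a thin tube of rays around $p$. We take $c_0\partial_1\phi\ge0$, with strict inequality at $p$. Then
$$w=\sum_{k=0}^N\varepsilon^{k+1}c_k\,h_\mu^{[k+1]}(\phi/\varepsilon)$$
satisfies $\|\Box w\|_{C^N}=O(\varepsilon)$.

Let $\zeta(t)$ rise from 0 to 1 during a short interval, before $p$, in which the tube lies in $G$. In the second case of the statement, let it return to 0 during such an interval after $p$. The function $\Box(\zeta w)-\zeta\Box w$ is a finite sum of terms $\varepsilon^kF\,h_\mu^{[k]}(\phi/\varepsilon)$ with $F\in C_c^\infty(G)$. We apply to them, repeatedly, the identity
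$$Fh_\mu^{[k]}=\partial_1\Big(\frac{\varepsilon F}{\partial_1\phi}\,h_\mu^{[k+1]}\Big)-\varepsilon\,\partial_1\Big(\frac F{\partial_1\phi}\Big)h_\mu^{[k+1]}.$$
This gives $\Box(\zeta w)=\operatorname{div}\rho_\varepsilon+F_\varepsilon$, with $\rho_\varepsilon$ as required and $\|F_\varepsilon\|_{C^N}=O(\varepsilon)$. Now (5) yields (7), with $b=\zeta c_0\partial_1\phi$.

The $L^2$ bound follows from (7) up to time $s_+$, and from the energy estimate afterwards. ∎

By linearity, $b$ may be multiplied by any positive constant. Note that
$$\partial_1(S\rho_\varepsilon)=b\,h_\mu(\phi/\varepsilon)+O(\varepsilon).$$
So a train raises $\partial_1u$ by $b$ on thin layers and, for small $\mu$, hardly lowers it anywhere in the range of (7).

Fix affinely independent unit vectors $n_0,\dots,n_d$ with nonzero first components, and put $\phi_i=\phi^{s,n_i}$. On a short time slab around $s$, the matrix $(D\phi_0,\dots,D\phi_d)$, its inverse, and the functions $1/\partial_1\phi_i$ are bounded by a constant $C_0=C_0(d,\alpha,\beta)$. We call
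$$\mathcal W(\mu,\varepsilon)=\bigcup_i\{\operatorname{dist}(\phi_i/\varepsilon,\mathbb Z)\le\mu\}$$
the *walls* of these phases.

For vector fields $\Psi$ put
$$P\Psi=\Psi_{tt}-a\nabla\operatorname{div}\Psi.$$
Adding $\operatorname{div}\Psi$ to a function adds $P\Psi$ to its residual. The next lemma moves a residual into the walls.

**Lemma 3.2.** *Let $K$ be a compact subset of the open slab. For small $\varepsilon$ and every smooth field $F$ supported in $K$, there is a smooth $\Psi$, supported within distance $C\varepsilon$ of $\operatorname{supp}F$, such that $\operatorname{supp}(F-P\Psi)\subset\mathcal W(\mu,\varepsilon)$ and*
$$|D\operatorname{div}\Psi|(p)+|F-P\Psi|(p)\le C_\mu\max_{k\le N'}\ \varepsilon^k\sup_{B(p,C\varepsilon)}|D^kF|.$$
*Here $N'=N'(d)$, $C=C(d,\alpha,\beta)$ and $C_\mu=C_\mu(d,\alpha,\beta)$. Only the threshold for $\varepsilon$ depends on $a$ and $K$.*

*Proof.* By a partition of un at scale $\varepsilon$, write $F=\sum F_l$ with $\operatorname{supp}F_l\subset B(p_l,\varepsilon)$. In the whole space, solve
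$$\Box w_l=\operatorname{div}F_l,\qquad\partial_t^2\Psi_l=a\nabla w_l+F_l,$$
with both functions vanishing in the past. Then $\operatorname{div}\Psi_l=w_l$ and $P\Psi_l=F_l$.

After rescaling by $\varepsilon$, the derivatives of $a$ tend to zero. Energy estimates and Sobolev's inequality therefore bound $\varepsilon^{k-2}|D^k\Psi_l|$, $k\le2$, on $B(p_l,C\varepsilon)$ by the rescaled $C^{N'}$ norm of $F_l$. For small $\varepsilon$ the constant is independent of $a$.

Fix an integer $L\ge C_0+1$, and a cutoff $\zeta$ equal to 1 on $[-L,L]$ and supported in $[-L-\mu,L+\mu]$. Let $k_{li}$ be an integer nearest to $\phi_i(p_l)/\varepsilon$. On $B(p_l,C\varepsilon)$ put
$$\zeta_l=\prod_i\zeta(\phi_i/\varepsilon-k_{li}).$$
For $C$ large, $\zeta_l$ has compact support in this ball. It equals 1 on $B(p_l,\varepsilon)$, and it is locally constant off the walls. Hence $\Psi=\sum\zeta_l\Psi_l$ satisfies $P\Psi=F$ off the walls. The estimate follows because the balls have bounded overlap. ∎

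## 4. Analysis of the domain of influence

Let $r\in C_c^\infty(\mathcal C(a))$, and let $\bar u$ solve $\Box\bar u=\operatorname{div}r$ with data $(f,g)$. We show that large positive values of $\partial_1u$ can be spread through $\mathcal C(a)$ at a negligible cost.

**Proposition 4.1.** *Let $M,\ell,t_0>0$ and $0<\eta<1$. Let finitely many phases $\psi$ be given, each with a compact set $K_\psi\subset\mathcal C(a)\cap\{t>t_0\}$ inside its open slab. There is a test field $\rho^0$ such that $u^0=\bar u+S\rho^0$ and $G=\{\partial_1u^0>M\}$ satisfy:*

1. *$\|Du^0-D\bar u\|<\eta/4$;*
2. *$|\rho^0|<\eta\min(1,|\nabla u^0|)$ on $\operatorname{supp}\rho^0$, and $\operatorname{supp}\rho^0\cap\{t\ge t_0\}\subset G$;*
3. *for every $p\in K_\psi$, the $\psi$-ray through $p$ meets $G$ at a time that differs from that of $p$ by less than $\ell$.*

*Proof.* **Step 1. Starting points.** By compactness there are distinct points $x_1,\dots,x_m\in Z$, a compact $\omega'\subset\omega$ and $\kappa>0$ with the following property. For every small $t_1>0$, each point of $\bigcup K_\psi$ is reached from one of the points $q_i=(t_1,x_i)$ by a curve in $\omega'$ with $|\dot x|^2\le a-\kappa$. Indeed, small changes of the endpoints of a curve can be made by adding an affine function.

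Fix such a $t_1<t_0/2$, so small that $a$ is constant for $t\le2t_1$ and
$$E_i:=\nabla\bar u(q_i)=\nabla f(x_i)+t_1\nabla g(x_i)+o(t_1)\ne0.$$

Apply Lemma 3.1 at each $q_i$ to the two linear phases with $n=\pm e_1$ that vanish at $q_i$. Launch the two trains from small balls centered on their rays, shortly before $t_1$, where $|\nabla\bar u|>\frac34|E_i|$. Take the tubes so thin that each ball meets only its own tube.

Here $c_0$ is constant along the rays, so we may arrange that $\max b=b(q_i)=\frac35|E_i|$. On each ball the new gradient has length at least $\frac3{20}|E_i|-O(\varepsilon)$, while the new residual is $O(\varepsilon)$. At $q_i$ the two trains add up, so the new value of $\partial_1u$ is at least $\frac15|E_i|-O(\varepsilon)$.

Fix $\mu$ and then $\varepsilon$ small. We obtain a modification of $\bar u$ that satisfies 1 and 2, and balls $G_i\subset\{t<t_0\}$ around $q_i$ on which $\partial_1u>0$. All further residuals will be supported at later times than the present one, so they will not change $u$ on its support.

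**Step 2. Broken rays.** Let $p=(t_p,x_p)\in K_\psi$, with its curve $x(\cdot)$. Divide $[t_1,t_p]$ into intervals of length at most $\tau$. On one of them, let $v=(v_1,v')$ be the mean of $\dot x$, and let $\bar a$ be a value of $a$ on that arc. For small $\tau$ we have $|v|^2\le\bar a-\kappa/2$. So $v$ is a strict convex combination of
$$v^\pm=\big(\pm\sqrt{\bar a-|v'|^2},\ v'\big).$$

Split the interval into two parts in the corresponding proportions, and assign to them the directions $n=v^\pm/\sqrt{\bar a}$. Their first components have modulus at least $\sqrt{\kappa/(2\beta)}$. Order the parts so that the signs alternate throughout, and so that the last direction differs from that of the $\psi$-ray at $p$. To a part with right endpoint $s$ assign the phase $\phi^{s,n}$.

Starting from $p$, follow the rays of these phases backwards. The velocity differs from $v^\pm$ by at most a constant times the sum of $\tau$ and the distance to $x(\cdot)$. By Gronwall's inequality, the broken ray stays within $O(\tau)$ of $x(\cdot)$, uniformly in $p$.

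Fix $\tau$ so small that the following hold.

- Every such broken ray starts, at time $t_1$, in some $G_i$.
- The residual of Step 1 is supported in $0<t<t_1-2\tau$.
- Each phase $\phi^{s,n}$ used is defined for $|t-s|\le2\tau$, with $\partial_1\phi^{s,n}\ne0$ there.
- Its rays through points within $\tau$ of the broken ray stay in $\omega$ during those times.

Let $p_0,\dots,p_k=p$ be the vertices, and let $\phi_j$ be the phase of the link from $p_{j-1}$ to $p_j$. Choose successively closed balls $K_j$ centered at $p_j$, with radii less than $\min(\tau,\ell)/2$ and disjoint time ranges, so that

- $K_0\subset G_i$;
- every $\phi_j$-ray through $K_j$ passes through the interior of $K_{j-1}$;
- the directions of $\phi_k$ and $\psi$ differ throughout $K_k$.

The directions of $\phi_j$ and $\phi_{j+1}$ differ throughout $K_j$, since their first components have opposite signs. Put
$$\Sigma_j(\varepsilon)=K_j\cap\{\phi_j\in\varepsilon\mathbb Z\}.$$
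By (6) and compactness, the following hold for small $\varepsilon$. For $1\le j<k$, every $\phi_{j+1}$-ray through $K_{j+1}$ meets $\Sigma_j(\varepsilon)$ in the interior of $K_j$. Every $\psi$-ray through the ball concentric with $K_k$ and of half its radius meets $\Sigma_k(\varepsilon)$.

Finitely many of these smaller balls cover the sets $K_\psi$. We keep the corresponding broken rays.

**Step 3. Launching the trains in chronological order.** List all links of these broken rays by increasing initial time. We add one train for each link, and maintain the following strict inequalities on compact sets. Here $u$ and $\rho$ denote the current function and the sum of the residuals added in this step.

- $\partial_1u>0$ on all the initial balls $K_0$.
- $\partial_1u>M$ on the sets $\Sigma_j(\varepsilon_j)$ of the links already treated.
- $|\rho|<\eta\min(1,\partial_1u)$ on the sets $G'$ from which these trains were launched.
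- $\partial_1u>M$ on these sets $G'$, except on those of first links.

Let the next link begin at time $s'$ and end at time $s$. All the sets just listed lie in $t\le s'+3\tau/2<s+2\tau$. Apply Lemma 3.1 with $s_\pm=s\pm2\tau$ and $K=K_j$. As the open set take $\operatorname{int}K_0$ if $j=1$, and $\operatorname{int}K_{j-1}\cap\{\partial_1u>M\}$ otherwise. The hypothesis of the lemma holds by Step 2.

Scale $b$ so that $b>M+1+|\partial_1u|$ on $K_j$. Then take $\mu$ small, and finally $\varepsilon=\varepsilon_j$ small. By (7), the new $\partial_1u$ exceeds $M$ on $\Sigma_j(\varepsilon_j)$. On the listed sets and on the new $G'$, it decreases by at most $8\mu\max b+O(\varepsilon)$, and $\rho$ changes by $O(\varepsilon)$. So all the inequalities persist.

After time $s+2\tau$ we know nothing about the train except that it is smooth and has small energy. This suffices, because later amplitudes are chosen after it has been fixed.

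Each of the finitely many steps changes $Du$ arbitrarily little in $L^2(\Omega)$. The final $u$, with the sum of all the residuals, satisfies 1–3. ∎

## 5. Removal of the residual

**Proposition 5.1.** *For $0<\eta<\min(1,\alpha/6)$ there is a constant $C_\eta$, depending only on $\eta,d,\alpha,\beta$ and $|\Omega|$, with the following property. Let $a$, $r$ and $\bar u$ be as in Section 4. Then there is a smooth symmetric matrix field $B$, compactly supported in $(0,\infty)\times\omega$, with operator norm $|B|\le3\eta$ and*
$$\|Du_{aI+B}-D\bar u\|\le\eta\big(1+\|\nabla\bar u\|\big)+C_\eta\|r\|.$$

The essential point is that $C_\eta$ does not depend on the derivatives of $a$.

*Proof.* It suffices to find $u$, with data $(f,g)$ and satisfying this estimate, that has a residual $\rho\in C_c^\infty((0,\infty)\times\omega)$ with
$$|\rho|<\eta|\nabla u|\quad\text{on }\operatorname{supp}\rho.\tag{8}$$
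Indeed, with $E=\nabla u$, the field
$$B=\frac{\rho\otimes E+E\otimes\rho}{|E|^2}-\frac{\rho\cdot E}{|E|^4}\,E\otimes E,$$
extended by zero, is then smooth. It satisfies $|B|\le3\eta$ and $BE=\rho$, so $u=u_{aI+B}$.

Let $\mu\le1/(32(d+1))$ be a constant, to be specified at the end in terms of $\eta,d,\alpha,\beta,|\Omega|$. Put
$$R=3+\frac{2C_\mu|r|}\eta,\qquad M=2\max R+1.$$

**Step 1. Preparation.** Take a small $\tau$, put $s_j=j\tau$, and write $r=\sum r_j$ by a nonnegative partition of unity in time, with $r_j$ supported in $|t-s_j|<\tau$. Discard the zero terms. Let $K_j\subset\{|t-s_j|\le\tau\}$ be a small compact neighborhood of $\operatorname{supp}r_j$, and let $\phi_{ji}=\phi^{s_j,n_i}$.

For small $\tau$, the bounds that precede Lemma 3.2 hold for $|t-s_j|\le4\tau$. Moreover, during these times the rays through $K_j$ stay in a compact subset of $\mathcal C(a)\cap\{t>t_0\}$, for some $t_0>0$.

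Apply Proposition 4.1, with $\ell=\tau$, to the points of these rays at times $s_j\pm2\tau$. We obtain $u^0$, $\rho^0$ and $G$. Each $\phi_{ji}$-ray through $K_j$ meets $G$ within its slab, both before and after $K_j$. Choose a smooth $\Lambda$ with
$$R+(\partial_1u^0)_-\le\Lambda\le R+(\partial_1u^0)_-+1.$$

**Step 2. Thick walls.** These will receive $r$. Let $0\le\zeta_j\le1$ be a cutoff supported in the interior of $K_j$ and equal to 1 near $\operatorname{supp}r_j$. Put
$$\Xi_j=2\varepsilon^2\Lambda\zeta_j\sum_{i=0}^dh_\mu^{[2]}(\phi_{ji}/\varepsilon)\,\frac{\nabla\phi_{ji}}{|\nabla\phi_{ji}|^2\,\partial_1\phi_{ji}}.$$
Differentiating and using the eikonal equation, we find
$$D\operatorname{div}\Xi_j=2\Lambda\zeta_j\sum_ih_\mu(\phi_{ji}/\varepsilon)\frac{D\phi_{ji}}{\partial_1\phi_{ji}}+O(\varepsilon),\qquad\varepsilon^k|D^kP\Xi_j|=O(\varepsilon)\ \text{ for each }k.\tag{9}$$

Let $\Psi_j$ be given by Lemma 3.2 for $F=r_j$ and width $\mu$. Uniformly as $\varepsilon\to0$,
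$$\sum_j\big(|D\operatorname{div}\Psi_j|+|r_j-P\Psi_j|\big)\le C_\mu|r|+o(1).\tag{10}$$

**Step 3. Thin walls.** These will receive the errors $P\Xi_j$. Apply the second case of Lemma 3.1 to $\phi_{ji}$, $K_j$ and the part of $G$ in the slab. Scale the amplitudes so that
$$b_{ji}\ge R+\Lambda+|\partial_1u^0|\quad\text{on }K_j.$$
Choose a width $\mu'$ so small that $8\mu'\sum b_{ji}\le1$, and that the corresponding residuals $\rho_{ji}$ satisfy
$$\limsup_{\varepsilon\to0}\sum\|D(S\rho_{ji})\|<\eta/4.$$

Let $\Psi_j'$ be given by Lemma 3.2 for $F=P\Xi_j$ and width $\mu'$. By (9), both $D\operatorname{div}\Psi_j'$ and $P\Xi_j-P\Psi_j'$ are $O(\varepsilon)$.

**Step 4. Verification of (8).** The function
$$u=u^0+\sum_{j,i}S\rho_{ji}+\sum_j\operatorname{div}(\Xi_j-\Psi_j-\Psi_j')$$
has the residual
$$\rho=\rho^0+\sum_{j,i}\rho_{ji}+\sum_j(r_j-P\Psi_j)+\sum_j(P\Xi_j-P\Psi_j').$$
For $t\le t_0$ we have $(u,\rho)=(u^0,\rho^0)$, so (8) holds there.

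On a fixed compact set containing all the supports,
$$|\rho|\le\eta+C_\mu|r|+o(1),\qquad\partial_1u\ge\partial_1u^0-\Lambda+\Gamma-1-C_\mu|r|-o(1).$$
Here $\Gamma\ge0$ is the sum of the positive contributions of the trains. The term $-\Lambda$ bounds the negative contributions of the thick trains, of which at most $2(d+1)$ are present at any point. The term $-1$ bounds those of the thin trains.

By the definition of $R$, it is now enough to check that
$$\partial_1u^0-\Lambda+\Gamma\ge R\qquad\text{on }\operatorname{supp}\rho\cap\{t\ge t_0\}.$$
A point of this set is of one of three kinds.

- It lies in $G$. Then $\partial_1u^0>M$ and $\Lambda\le R+1$.
- It lies in a thick wall of index $j$, where $\zeta_j=1$. Then $\Gamma\ge2\Lambda$.
- It lies in a thin wall of index $j$, inside $K_j$. Then $\Gamma\ge b_{ji}$ for some $i$.

In each case the inequality holds. So (8) is true for small $\varepsilon$.

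**Step 5. The estimate.** By (9), (10) and $\int_0^1h_\mu^2\le8\mu$,
$$\limsup_{\varepsilon\to0}\|Du-D\bar u\|<\frac\eta2+C\sqrt\mu\,\|\Lambda\|+C_\mu\|r\|,\qquad C=C(d,\alpha,\beta).$$
Also $\|\Lambda\|\le4|\Omega|^{1/2}+1+\|\nabla\bar u\|+2C_\mu\|r\|/\eta$. It suffices to have chosen $\mu$ with $C\sqrt\mu\,(4|\Omega|^{1/2}+1)\le\eta/2$. ∎

## 6. From regular coefficients to admissible designs

We now homogenize in space, on scales much finer than those of Section 5. We use two standard facts ([1]).

- If $a_\varepsilon$ H-converges to $A$, the solutions in $H^1_0$ of the elliptic equations with a fixed right-hand side converge weakly, together with their fluxes.
- A locally periodic coefficient H-converges to the field of effective matrices of its cell problems.

**Lemma 6.1.** *Let $A$ be regular and $u=u_A$. Let $a_\varepsilon$, $X_\varepsilon$, $c_\varepsilon$ be as at the beginning of Section 2. Suppose that*

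- *$c_\varepsilon$ and $(\nabla X_\varepsilon)^{\pm1}$ are bounded in $L^\infty$ with each of their time derivatives;*
- *$X_\varepsilon-z\to0$ uniformly, with each of its time derivatives;*
- *$a_\varepsilon(t,\cdot)$ H-converges to $A(t,\cdot)$ for every $t$.*

*Define $u^*_\varepsilon(t)\in H_0^1$ by $\operatorname{div}(a_\varepsilon\nabla u_\varepsilon^*)=\operatorname{div}(A\nabla u)$. Then the solution $\hat u_\varepsilon$ of the wave equation with coefficient $a_\varepsilon$ and data $(u^*_\varepsilon(0),g)$ satisfies*
$$\|D\hat u_\varepsilon-(u_t,\nabla u^*_\varepsilon)\|\to0.$$

*Proof.* We drop the index $\varepsilon$. Let $v^*(t)\in H^1_0$ solve $\operatorname{div}(H\nabla v^*)=u_{tt}$. Differentiation in $t$ shows that $v^*$ is bounded in $C^k([0,T];H_0^1)$ for each $k$.

The function $v^*\circ X^{-1}$ solves the equation of $u^*$ with right-hand side $(u_{tt}/m)\circ X^{-1}$. This tends to $u_{tt}$ weakly in $L^2$, hence strongly in $H^{-1}$. Thus, for each $t$, $v^*\circ X^{-1}-u^*\to0$ in $H^1_0$ and $v^*\to u$ in $L^2$. By Ascoli's theorem, $v^*\to u$ in $C^k([0,T];L^2)$.

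Since $m\overset*\rightharpoonup1$, the same theorem gives $mv^*_t\to u_t$ in $C^2([0,T];H^{-1})$. As $\xi\to0$ with its time derivatives, $\mathcal Mv^*\to0$ in $C^1([0,T];H^{-1})$. The initial data of $\hat u\circ X-v^*$ tend to zero in $H_0^1\times L^2$. We conclude by (4) and a return to the original variables. ∎

Testing the elliptic equation with $\varphi u^*_\varepsilon$ shows that $a_\varepsilon|\nabla u_\varepsilon^*|^2$ converges to $A\nabla u\cdot\nabla u$ against each $\varphi\in C^1(\bar\omega)$. Suppose that $a_\varepsilon\le\bar a$ for a fixed function $\bar a$, and that $\varphi\ge0$. Expanding $a_\varepsilon|\nabla u^*_\varepsilon-\nabla u|^2$ and $\alpha|\nabla u^*_\varepsilon-\nabla u|^2$, we obtain at each time
$$\alpha\limsup_{\varepsilon\to0}\int_\omega\varphi|\nabla u_\varepsilon^*-\nabla u|^2\le\min\Big\{\int_\omega\varphi(\bar aI-A)\nabla u\cdot\nabla u,\ \int_\omega\varphi(A-\alpha I)\nabla u\cdot\nabla u\Big\}.\tag{11}$$

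**Lemma 6.2.** *For every $\eta'>0$ there is $\eta>0$ with the following property. Let $a$ be regular and scalar, with values in $[\alpha+2\eta',\beta-2\eta']$, and let $A=aI+B$ with $B$ as in Proposition 5.1. Then there is a regular scalar $\tilde a$ with $|\tilde a-a|\le\eta'$ and*
$$\|Du_{\tilde a}-Du_A\|^2\le\frac{2\eta'}\alpha\big(1+\|\nabla u_A\|^2\big).$$

*Proof.* Let $p(y)=\sum\cos(2\pi k\cdot y)$, where $k$ runs over the vectors $e_i$ and $e_i\pm e_j$, $i<j$. By cubic symmetry, a constant multiple $c_s$ of $1+sp$ has effective matrix $I$, and $c_s$ depends smoothly on small $s$. Its matrix of local fields is
$$\mathsf E=I-s\nabla^2\Delta^{-1}p+O(s^2).$$
The derivative of the effective matrix in the direction $\cos(2\pi k\cdot y)$ is the mean of $\cos(2\pi k\cdot y)\,\mathsf E^\top\mathsf E$, which equals
$$-s\,\frac{k\otimes k}{|k|^2}+O(s^2).$$
For small $s>0$ these derivatives span the symmetric matrices. By the implicit function theorem, every symmetric matrix near $I$ is the effective matrix of a trigonometric polynomial near $c_s$, which depends smoothly on it.

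Fix such an $s$, small in terms of $\eta'$, and then take $\eta\le\eta'/3$ small. Define $c(t,x,y)$ as follows. During an initial interval in which $B=0$, let it pass from $c_0=1$ to $c_s$ along the above family, staying equal to 1 for small $t$. Afterwards let it be the polynomial with effective matrix $A/a$.

Then $a_\varepsilon=a\,c(t,x,x/\varepsilon)$ is regular, and $|a_\varepsilon-a|\le\eta'$. Lemma 6.1 applies with $X_\varepsilon=z$, and $u_\varepsilon^*(0)=f$. Now use (11) with $\bar a=a+\eta'$. ∎

**Lemma 6.3.** *Let $a$ be regular and scalar, with values in a compact subset of $(\alpha,\beta)$. For every measurable $\chi$ and every $\eta>0$ there is an admissible $\tilde\chi$ with*
$$\int_\Omega|\tilde\chi-\chi|+\|Du_{\tilde\chi}-Du_a\|^2\le C(\alpha,\beta)\int_\Omega|a-a_\chi|\big(1+|\nabla u_a|^2\big)+\eta.$$

*Proof.* **The cell.** In $Y=(-\frac12,\frac12)^d$ let $\pi(y)=\prod\cos(\pi y_i)$, and fill $Y_l=\{y:\pi(y)\ge l\}$, $0<l<1$, with the soft material. These sets are smooth and have cubic symmetry, so the effective matrix is a scalar $k(l)$.

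When $l$ ranges in a compact interval, they are carried into one another by the flow of $\nabla\pi/|\nabla\pi|^2$, cut off near the center and near $\partial Y$. In particular $k$ is smooth.

Let $E_l$ be the cell field with mean $e_1$, and let $a_l$ be the cell coefficient. Then $k(l')-k(l)=\int_Y(a_{l'}-a_l)E_l\cdot E_{l'}$. In the limit this gives Hadamard's formula
$$k'(l)=(\beta-\alpha)\int_{\partial Y_l}\frac{|E_{\rm tan}|^2+(\alpha/\beta)E_{\rm nor}^2}{|\nabla\pi|},$$
with the traces of $E_l$ taken from inside. By unique continuation, $k'>0$. Thus $k$ is a diffeomorphism of $(0,1)$ onto $(\alpha,\beta)$. The arithmetic and harmonic mean bounds give
$$|Y_l|\le C\big(\beta-k(l)\big),\qquad1-|Y_l|\le C\big(k(l)-\alpha\big).\tag{12}$$

**The initial layer.** Suppose that $a=a_*$ for $t\le t'$. For small $\nu>0$, let $a^\nu$ be a regular coefficient that equals $a$ for $t\ge\nu$. Before that time, let it be a function of $t$ alone that decreases from $\beta-\nu$ to $a_*$.

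The positive part of $\partial_ta^\nu$ is bounded uniformly in $\nu$, and $(a^\nu-a)\Delta u_a\to0$ in $L^1(0,T;L^2)$. By the energy estimate, $u_{a^\nu}\to u_a$ in $H^1(\Omega)$.

**The design.** In each cell $\varepsilon(z+Y)\Subset\omega$, $z\in\mathbb Z^d$, place the inclusion $\varepsilon(z+Y_l)$ with $l=k^{-1}(a^\nu(t,\varepsilon z))$. The rescaled flows define diffeomorphisms $X_\varepsilon$ with speed $O(\varepsilon)$. So this design $\chi_{\nu,\varepsilon}$ is admissible for small $\varepsilon$, and Lemma 6.1 applies with $A=a^\nu I$.

We claim that its evolution operators in $H_0^1\times L^2$ are bounded by a constant $C_1$ that is independent of $\nu$ and of small $\varepsilon$. Replace the characteristic function of $\{\pi\ge l\}$ by a steep smooth increasing function of $\pi-l$. On $[0,t']$ the resulting coefficient does not increase with time, so the energy does not increase either. On $[t',T]$ we apply (4) with a flow that does not depend on $\nu$. These bounds pass to the sharp interface by uniqueness.

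By (11) at $t=0$, with $\bar a=\beta$, it follows that
$$\limsup_{\varepsilon\to0}\|Du_{\chi_{\nu,\varepsilon}}-D\hat u_\varepsilon\|\le C\,C_1\sqrt\nu\,\|\nabla f\|_{L^2(\omega)}.$$
By Lemma 6.1, (11) and a partition of unity,
$$\alpha\limsup_{\varepsilon\to0}\|D\hat u_\varepsilon-Du_{a^\nu}\|^2\le\int_\Omega\min(a^\nu-\alpha,\ \beta-a^\nu)\,|\nabla u_{a^\nu}|^2.$$
The minimum is at most $|a^\nu-a_\chi|$. Finally, by (12),
$$\limsup_{\varepsilon\to0}\int_\Omega|\chi_{\nu,\varepsilon}-\chi|\le C\int_\Omega|a^\nu-a_\chi|.$$
Choose $\nu$ small, and then $\varepsilon$. ∎

## 7. Exactness of the lower bound

For $z=(\lambda,J)$ put $q(z)=\lambda'\cdot J-(\lambda^0)^2$. Given $\lambda_0,\lambda_1$ as in (3), set $z_1=(\lambda_1,\alpha\lambda_1')$ and $z_0=(\lambda_0,\beta\lambda_0')$. Then $\sigma=-\theta_1\theta_0\,q(z_1-z_0)$, and
$$\sum_j\theta_jQ_j\lambda_j\cdot\lambda_j+\gamma\sigma=\gamma q(z)+\sum_j\theta_j(Q_j-\gamma L_j)\lambda_j\cdot\lambda_j.\tag{13}$$

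For $\theta$ in a compact subset of $(0,1)$, the function $W$ is continuous in $(\theta,z,\alpha,\beta)$ and has quadratic growth. The minimizers in (3) then satisfy $|\lambda_j|\le C|z|$.

We first attain $W$ by approximate solutions.

**Lemma 7.1.** *Let $(u,J)$ be a causal state, and let $\theta$ take values in a compact subset of $(0,1)$. There are measurable $\chi_k\overset*\rightharpoonup\theta$ and causal states $(u_k,J_k)\rightharpoonup(u,J)$ such that $\|J_k-a_{\chi_k}\nabla u_k\|\to0$ and*
$$\int_\Omega\big(\chi_kQ_1+(1-\chi_k)Q_0\big)Du_k\cdot Du_k\to\bar I(\theta,u,J).$$
*Moreover $|Du_k|\le C(|Du|+|J|)+e_k$, where $\|e_k\|\to0$ and $C$ is locally uniform in $(\alpha,\beta)$.*

*Proof.* We add fields $(D\operatorname{div}\Psi,\Psi_{tt})$, with $\Psi\in C_c^\infty(\Omega\cap\mathcal C)$, to $(Du,J)$. This preserves causal states.

Let $\xi=(\lambda,J)$ satisfy $q(\xi)=0$ and $\lambda^0\ne0$, and let $h$ be periodic with mean zero. The potential
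$$\varepsilon^2(\lambda^0)^{-2}J\,h^{[2]}\big((\lambda^0t+\lambda'\cdot x)/\varepsilon\big)$$
produces the plane wave $h\,\xi$, and a cutoff adds only $O(\varepsilon)$ to the truncated wave. These $\xi$ are dense in $\{q=0\}$. So, on any open set, a constant can be split into two values whose difference lies in $\{q=0\}$, by bounded fields and up to an error that is small in measure. Such splittings preserve the mean of $q$.

Suppose first that $(\theta,z)$ is constant on a cube, and take minimizers in (3). If $\sigma=0$, split $z$ into $z_1$ and $z_0$.

Otherwise let $\gamma\in\{\gamma_+,\gamma_-\}$ have the sign of $\sigma$. For one phase, say $j=1$ (the other case is symmetric), there is a unit vector $v$ with $Q_1v=\gamma L_1v$. Put $w=(v,\alpha v')$. Then $q(w)=Q_1v\cdot v/\gamma$ and $q(z_1-z_0)$ have opposite signs. Hence
$$q(z_1+sw-z_0)=0$$
has two roots $s_-<0<s_+$, and $|s_\pm|\le C|z|$.

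Put $\xi_\pm=z_1+s_\pm w-z_0$, and give the point $z_0+x\xi_++y\xi_-$ the coordinates $(x,y)$. Then $z$ has positive coordinates with $x+y=\theta$, and the line $x+y=1$ is $z_1+\mathbb Rw$. Split $(x,y)$ into $(1-y,y)$ and $(0,y)$. Then split $(0,y)$ into $(0,1)$ and $(0,0)$.

The result has mass $\theta$ on $z_1+\mathbb Rw$, which we assign to the soft phase, and mass $1-\theta$ at $z_0$. The form $Q_1-\gamma L_1$ is constant on $\lambda_1+\mathbb Rv$. By (13), the mean cost is $W(\theta,z)$.

In general, approximate $(\theta,Du,J)$ in $L^2(\Omega\cap\mathcal C)$ by constants on small cubes, and add the above fields, which have mean zero on each cube. Outside $\mathcal C$ take any $\chi_k\overset*\rightharpoonup\theta$. A diagonal sequence has the stated properties. ∎

*Proof of Theorem 1.1.* **The lower bound.** Causality passes to weak limits. Outside $\mathcal C$ the function $Du_{\chi_k}$ does not depend on $k$, which gives the second term of $\bar I$.

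Write the weak limits of $\chi_kDu_{\chi_k}$ and $(1-\chi_k)Du_{\chi_k}$, along a subsequence, as $\theta_1\lambda_1$ and $\theta_0\lambda_0$. They satisfy the constraints in (3). By the div-curl lemma in space-time,
$$q(Du_{\chi_k},a_{\chi_k}\nabla u_{\chi_k})\to q(Du,J)$$
in distributions.

For $\gamma=\gamma_\pm$, the cost density is $\gamma q$ plus a convex quadratic form in each phase. So any weak limit of the cost densities is a nonnegative measure whose absolutely continuous part is at least (13), for both values of $\gamma$. This proves the first assertion.

**The recovery sequence.** Put $\theta^s=(1-2s)\theta+s\bar\theta$. Then $\theta_j^s\ge(1-2s)\theta_j$. Using $\theta_j\lambda_j/\theta_j^s$ in place of $\lambda_j$ in (13), we get
$$W(\theta^s,z)\le\frac{W(\theta,z)+Cs|z|^2}{1-2s}.\tag{14}$$
Bounded cost implies bounded fields, so diagonal arguments are allowed. We may therefore assume that $\theta$ stays away from 0 and 1.

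To leave room for perturbing the coefficient, let $\alpha'=\alpha+\kappa$ and $\beta'=\beta-\kappa$. Extend $(u-u_\beta,\,J-\beta\nabla u_\beta)$ by zero to $t<0$, delay it by $\sqrt\kappa$, and add $(u_{\beta'},\beta'\nabla u_{\beta'})$. For small $\kappa$ the resulting state is causal with respect to $\beta'$. As $\kappa\to0$ it converges strongly to $(u,J)$, and its relaxed cost for the materials $\alpha',\beta'$ tends to $\bar I(\theta,u,J)$.

Fix $\kappa$. Apply Lemma 7.1 to this state, with the materials $\alpha',\beta'$, to get $(\chi_k,u_k,J_k)$. Apply Lemma 2.2, with the same materials, to each term. We obtain regular coefficients whose residuals satisfy $\|r_k\|\to0$.

Now apply Proposition 5.1, with $\eta_k\to0$ so slowly that $C_{\eta_k}\|r_k\|\to0$, and then Lemma 6.2. This gives regular scalar coefficients $\tilde a_k$, with values in a compact subset of $(\alpha,\beta)$, such that
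$$\tilde a_k-\big(\alpha'\chi_k+\beta'(1-\chi_k)\big)\to0\ \text{ in measure},\qquad\|Du_{\tilde a_k}-Du_k\|\to0.$$
The functions $|Du_k|^2$ are equi-integrable, by the last assertion of Lemma 7.1. Hence Lemma 6.3 provides admissible $\tilde\chi_k$ with
$$\limsup_{k\to\infty}\Big(\int_\Omega|\tilde\chi_k-\chi_k|+\|Du_{\tilde\chi_k}-Du_k\|^2\Big)\le C\kappa.$$

Let $\kappa\to0$ along a diagonal sequence. By the same assertion of Lemma 7.1, it can be chosen so that equi-integrability persists. Then the costs and fluxes of $\tilde\chi_k$ have the same limits as those of $(\chi_k,u_k,J_k)$. This proves the second assertion.

**Existence.** A minimizing sequence for $(\mathcal P)$ has a subsequence that generates a triple feasible for $(\mathcal S)$, with value at most $\inf(\mathcal P)$.

Conversely, take a feasible triple of finite cost. Since $\int_\Omega\theta^s<\bar\theta|\Omega|$, a recovery sequence for $(\theta^s,u,J)$ is eventually feasible for $(\mathcal P)$. Letting $s\to0$ in (14), we see that the value of the triple is at least $\inf(\mathcal P)$. ∎

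*Proof of Theorem 1.2.* Take $Q_0=Q_1=I$ and $\theta=s+(1-2s)\chi$, and put $r=J-a_\chi\nabla u$. In (3) choose $\lambda_1^0=\lambda_0^0=u_t$. The constraints give
$$\theta_1\theta_0(\alpha-\beta)(\lambda_1'-\lambda_0')=J-(\theta_1\alpha+\theta_0\beta)\nabla u,$$
so $|\lambda_j'|\le C(|\nabla u|+|r|/s)$. Therefore
$$W(\theta,Du,J)-|Du|^2\le Cs\big(|\nabla u|+|r|/s\big)^2.$$
For a recovery sequence we have
$$\int_\Omega|\chi_k-\chi|\to s|\Omega|,\qquad\|Du_{\chi_k}-Du\|^2\to\bar I(\theta,u,J)-\|Du\|^2.$$
This proves the estimates. For the last assertion, let $s\to0$ with $r=0$; the converse follows from Lemma 2.1. ∎

*Proof of Corollary 1.3.* Let $T>T^*$, and let $w$ be smooth with compact support in $(T^*,T]\times\omega$. With the Dirichlet inverse of the Laplacian,
$$(u_\beta+w,\ \beta\nabla u_\beta+\nabla\Delta^{-1}w_{tt})$$
is a causal state. By Theorem 1.1 it is generated with $\theta\equiv1/2$.

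The generating states are bounded in $L^2(H^1_0)\cap H^1(L^2)\cap H^2(H^{-1})$. So they converge strongly in $L^2(\Omega)$. Their final states are bounded in interpolation spaces that embed compactly in $L^2\times H^{-1}$, and so converge there. Since $w$ is arbitrary, and $T^*=0$ when $Z$ is dense, both density statements follow.

If $T<T^*$, then $u_\chi(T)=f+Tg$ on a nonempty open set, for every admissible design. ∎

## 8. Final remarks

For the physical energy, $Q_1=\operatorname{diag}(1,\alpha I)$ and $Q_0=\operatorname{diag}(1,\beta I)$, we have $\gamma_\pm=\pm1$. For $0<\theta<1$, formula (3) becomes
$$W=u_t^2+\max\big\{\nabla u\cdot J,\ \ 2\theta\alpha|E_1|^2+2(1-\theta)\beta|E_0|^2-\nabla u\cdot J\big\},$$
where
$$E_1=\frac{\beta\nabla u-J}{\theta(\beta-\alpha)},\qquad E_0=\frac{J-\alpha\nabla u}{(1-\theta)(\beta-\alpha)}.$$

Causality cannot be dropped from $(\mathcal S)$, and the Young measure formulation does not detect it. Suppose that $Z$ is not dense. Take a nonzero test function $w$ supported in $\Omega\setminus\overline{\mathcal C}$, and let $\Phi(u)=M\|u-u_\beta-w\|^2$. Then $\inf(\mathcal P)\ge M\|w\|^2$. On the other hand, the infimum of $\int_\Omega W+\Phi$ over all states stays bounded as $M\to\infty$. Thus the semidefinite bound is exact when $Z$ is dense, and can otherwise be wrong by an arbitrarily large amount.

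The designs we construct depend on the initial data, and we have no uniform bound on their response to other data. The smoothness assumption (2) enters through the pointwise inequality (8). We do not know whether Theorem 1.1 holds for all data of finite energy. Anisotropic phases and phases of different densities are not covered either.
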